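# THE NUMBER OF FACE SUBPROBLEMS NEEDED TO MAXIMIZE A CONCAVE FUNCTION WITH BOX CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** — *We ask how many subproblems an active set method must solve to maximize a smooth concave function on a box of $\mathbb R^N$, when the bound may depend on $N$ only. Four operations have unit cost: evaluating the function and its derivatives; computing the stationary point of a face, if it has one; running the constant-step gradient iteration in a face until it converges or meets the boundary; and an idealized operation that returns some stationary point of a given closed face better than a given point. In this model the optimal worst-case expected cost is $\exp(N^{1/3+o(1)})$. The lower bound holds for every randomized strategy and uses strongly concave, very ill-conditioned functions. The upper bound is attained by a new algorithm that relies on the fourth operation. Deterministic methods that do not use the second operation need $2^{N-1}$ calls.*

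Keywords: Active set methods; box constraints; oracle complexity.

## 1. INTRODUCTION

Active set methods reduce the problem

$$\text{Maximize } f(z)\quad\text{s. t. } z\in\Omega=\{z\in\mathbb R^N\mid l\le z\le u\},\tag{1.1}$$

where $f$ is concave and smooth, to unconstrained work on faces of $\Omega$. An inner algorithm moves within a face, and a strategy decides when to leave that face and where to go.

Friedlander and Martínez [5, 6] gave strategies that leave a face before its subproblem is solved. In [6] they proved that a face of dimension $d$ is left for a point outside its closure at most $[2(M+1)d^{1/2}]^d$ times, where $M$ is a parameter. They pointed out the theoretical interest of a bound that does not involve $f$, $l$ or $u$. This raises the question studied here: *how small can the total number of face subproblems be made, uniformly in $f$, $l$ and $u$, by the best possible strategy?*

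The closest earlier results concern combinatorial abstractions. Gärtner [7] studied problems on $N$ elements given by an improvement oracle. He showed that deterministic algorithms need exponentially many calls, while $\exp(O(\sqrt N))$ expected calls suffice, as for the linear programming algorithms of [10, 11]. For acyclic unique sink orientations of the cube, recent bounds are $\exp(\sqrt{(2+o(1))N})$ from above [8] and $N^{\Omega(\log N)}$ from below [2].

Such lower bounds do not transfer automatically to (1.1). The hard instances need not come from concave functions, and a numerical method sees points, values and gradients rather than signs. Exponential lower bounds for all pivot rules are known for active set methods [1, 3], but their objectives are not concave and their methods change one constraint at a time.

We allow a method to jump between arbitrary faces, to evaluate $f$ at any feasible point and to compute without limit between calls. With the four operations defined in Section 2, we prove the following.

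- Every randomized method needs $\exp(\Omega((N/\log N)^{1/3}))$ calls, even to name the optimal face.
- A new algorithm finds a maximizer with $\exp(O(N^{1/3}\log N))$ expected calls to the idealized improvement operation.
- Without the stationary point operation, deterministic methods need $2^{N-1}$ calls to find a maximizer.

The first result also applies to methods that never use the idealized operation. In particular, it covers the scheme of [6] with constant-step gradient inner iterations, whatever leaving test is used. To our knowledge, it is the first superpolynomial lower bound for smooth concave maximization on a box that allows arbitrary strategies with both gradients and exact stationary points of faces.

Several tools are borrowed. Solving a random face to eliminate faces with smaller maxima is the idea of [10, 11]. Our deterministic adversary follows that of [7]. Hiding a point in nested intervals is classical [12], the smoothing is Nesterov's [13], and the inspection procedure in Section 3 is the canonical decision tree familiar from the switching lemma [9].

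**Notation**

$\|\cdot\|$ is the Euclidean norm, $[n]=\{1,\dots,n\}$, and $\mathbf 1_G$ is the indicator vector of $G$. The symbol $\subset$ allows equality.

The *threshold sets* of $x\in\mathbb R^n_+$ are the sets $\{i\mid x_i>\theta\}$ with $\theta\ge0$. There are at most $n+1$ of them.

Two functions have the same *germ* at $z$ if they coincide near $z$.

## 2. THE OPERATIONS AND THE NEW ALGORITHM

**General Hypotheses**

We assume that $l<u$, that $f$ is concave, and that its gradient $g$ is $L$-Lipschitz. The box is the disjoint union of $3^N$ open faces $F$. We write $\bar F$ for the closure of $F$ and $g_F$ for the projection of $g$ on the subspace parallel to $F$. A point $z\in F$ is *stationary* if $g_F(z)=0$. It then maximizes $f$ on $\bar F$.

A *method* knows $\Omega$ and $L$. It learns about $f$ through the following operations, each of cost one.

**(E)** Given $z\in\Omega$, return the germ of $f$ at $z$. This includes $f(z)$ and all derivatives that exist.

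**(S)** Given an open face $F$, return a stationary point in $F$, or report that there is none.

**(I)** Given $z^0\in F$ and $0<\sigma\le1/L$, generate $z^{k+1}=z^k+\sigma g_F(z^k)$. A step that would leave $F$ is shortened so as to end on its boundary, and the sequence stops there. Return the whole sequence, the germs of $f$ at its terms, and its limit if it is infinite.

**(A)** Given a closed face $C$ and $z\in\Omega$, return some stationary point $z'\in C$ with $f(z')>f(z)$, or report that $C$ has no point better than $z$. A method must work whichever valid answer is returned.

Operation (I) is the inner iteration of [6, Algorithm 2.1] with direction $\sigma g_F$ and Armijo constant at most $1/2$. Since the whole sequence is returned, any leaving test, such as those of [4, 5, 6], can be applied at every iterate at no cost.

When $z\in C$ is not optimal in $C$, operation (A) is the usual task of ascending and adding constraints until a stationary point is reached. It is idealized in that $z$ need not belong to $C$.

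Our algorithm keeps an *incumbent* $z\in\Omega$, which only improves. A closed face is *alive* if it contains a point better than the incumbent. Otherwise it is *dead*, as is the empty set. One call of (A) tests this, and we do not adopt the point returned by a mere test. For a closed face $C$ and a set $R$ of bounds, $C_R$ is the set of points of $C$ where all bounds in $R$ are active.

**ALGORITHM 2.1:** The input is a closed face $C$ and a set $E$ of bounds such that

$$C_{\{b\}}\text{ is dead for every bound } b\notin E\text{ with } C_{\{b\}}\ne C.\tag{2.1}$$

On return, $C$ is dead. To solve (1.1), take any incumbent, $C=\Omega$, and all $2N$ bounds as $E$. Put $M=|E|$.

*Step 1 (Solve a small problem by enumeration).*
If $M\le27$, go through the sets $R\subset E$ in order of decreasing size. Apply (A) to each nonempty $C_R$ and adopt any point obtained. Then return.

*Step 2 (Test for termination).*
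If $C$ is dead, return. Otherwise put $s=\lceil M^{2/3}\rceil$ and $Q=\lceil 2M\,4^{s^2/M}\rceil$.

*Step 3 (Look for subfaces with few alive facets).*
Keep the incumbent fixed. For each $q=0,\dots,s$, draw $Q$ independent uniform $q$-subsets $R$ of $E$. For each of them, test $C_R$ and compute
$$E(R)=\{b\in E\setminus R\mid C_{R\cup\{b\}}\text{ is alive}\}.$$
Call $R$ *cheap* if $C_R$ is alive and $|E(R)|\le M-s$. For each $q$, keep the first cheap set drawn, if there is one.

*Step 4 (Solve the selected subfaces).*
Apply the algorithm to $(C_R,E(R))$ for each set kept. Go to Step 2.

*Remark:* A subface may be cheap because many bounds have been imposed, or because many of its facets are already dead. Lemma 3.1 shows that one of the two kinds can always be found by sampling. This lets the recursion discard about $M^{2/3}$ bounds at once.

## 3. COMPLEXITY RESULTS

Our results are the following three theorems.

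**THEOREM 3.1:** *For every problem (1.1) satisfying the General Hypotheses, Algorithm 2.1 finds a maximizer after an expected number $\exp(O(N^{1/3}\log N))$ of calls to (A). The implied constant is absolute.*

**THEOREM 3.2:** *For each $N\ge3$ there are a box $\Omega\subset\mathbb R^N$ and a number $L$ with the following property. Suppose that a deterministic method, using only (E), (I) and (A), finds the maximizer of every strongly concave function with $L$-Lipschitz gradient. Then it makes at least $2^{N-1}$ calls in the worst case.*

**THEOREM 3.3:** *Let $n=N-1$ and $m=\lfloor (n/\ln n)^{1/3}/31\rfloor$. For each large $N$ there are a box $\Omega\subset\mathbb R^N$ and a number $L$ with the following property. Consider any randomized method making at most $2^{m-2}$ calls to (E), (S), (I) and (A). There are a strongly concave $f$ with $L$-Lipschitz gradient and a valid rule for answering (A), for which the method names the open face containing the maximizer with probability at most $\varepsilon_N$. Here $\varepsilon_N\to0$ does not depend on the method.*

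By Markov's inequality, Theorems 3.1 and 3.3 show that the optimal worst-case expected cost with all four operations is $\exp(N^{1/3+o(1)})$.

We begin with the upper bound.

**LEMMA 3.1:** *At Step 3 there is $q\le s$ such that the cheap sets form a fraction at least $1/M$ of the $q$-subsets $R$ with $C_R$ alive, and a fraction at least $1/Q$ of all $q$-subsets.*

*Proof:* Let $P_q$ be the fraction of $q$-subsets with $C_R$ alive, so that $P_0=1$. If less than a fraction $1/M$ of these are cheap, adding a random element gives
$$P_{q+1}\ge P_q(1-1/M)(1-s/M).$$
For $q=s$, every $R$ with $C_R$ alive is cheap. So there is a first $q\le s$ with the first property. Since $M\ge28$, we have $s\le M/2$, and
$$P_q\ge(1-1/M)^s(1-s/M)^s\ge\tfrac12\,4^{-s^2/M}.$$
Hence $P_q/M\ge1/Q$. $\square$

*Proof of Theorem 3.1:* Dead faces remain dead, so the recursive calls inherit (2.1). When Step 1 reaches $R$, all proper faces of $C_R$ are dead, by (2.1) and induction. Any point returned is then stationary in the relative interior of $C_R$, so $C_R$ becomes dead. Thus the algorithm is correct when it returns.

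Consider one pass through Steps 2–4, with $q$ as in Lemma 3.1. With probability at least $1/2$ a cheap $q$-set is kept, and it is uniform among the cheap $q$-sets. With conditional probability at least $1/2$, the maximum on its face is at least the maximum on half of their faces. Those faces are dead after Step 4.

So, with probability at least $1/4$, a pass multiplies one of the positive numbers
$$A_q=|\{R\subset E: |R|=q,\ C_R\text{ alive}\}|$$
by at most $1-1/(2M)$. Each $A_q$ is nonincreasing and at most $2^M$, so it undergoes at most $2M^2$ such reductions. The expected number of passes is therefore at most $8M^2(s+1)$.

A pass makes $O(M^2Q)=\exp(O(N^{1/3}))$ tests and at most $s+1$ recursive calls, each with at most $M-s$ bounds. Since $M^{1/3}-(M-s)^{1/3}\ge1/3$, the recursion has depth at most $3(2N)^{1/3}$. Conditionally on the past, each invocation generates $O(N^4)$ recursive calls in expectation. The bound follows. $\square$

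### A family of concave functions

For the lower bounds we rank the subsets of $[n]$ and build a function whose maxima on faces follow this ranking. One extra variable $y$ must come close to a hidden number before high values can be seen. While $y$ approaches that number, the gradient drives the other variables to their bounds.

Let $n=N-1\ge2$, let $T\ge2$ be an integer, and put $K=2^nT$. A *ranking of width $w$* is a map $r$ from the subsets of $[n]$ to $\{0,\dots,K-1\}$, nondecreasing under inclusion, whose nonempty fibres are intervals:
$$r^{-1}(\rho)=\{G\mid b_\rho\subset G\subset c_\rho\},\qquad |c_\rho\setminus b_\rho|\le w.$$
The *level* of $\rho$ is $\lfloor\rho/2^n\rfloor$, and $v(G)$ denotes the level of $r(G)$. Define
$$\Lambda=100nT,\quad J=nT,\quad j_s=n(s+1),\quad \ell_j=\Lambda^{J+1-j},\quad\omega_j=\Lambda^{-2j},$$
$$\gamma=\omega_J/2^{n+2},\qquad \tau_\rho=(\gamma/(20nK))^{\rho+1},\qquad\eta=\tau_K.$$
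For $\rho=2^ns+a$ with $0\le a<2^n$, put $\alpha_\rho=-\omega_{j_s}(1/2-a/2^{n+2})$. Then

$$-\omega_{j_s}/2\le\alpha_\rho<-\omega_{j_s}/4,\qquad \alpha_{\rho+1}-\alpha_\rho\ge\gamma.\tag{3.1}$$

An *address* is a sequence of integers $y_0=0,y_1,\dots,y_J$ with $|y_{j+1}-y_j|\le\ell_j/4$. It satisfies

$$|y_{j'}-y_j|\le\ell_j/3\qquad(j'>j).\tag{3.2}$$

An *instance* consists of a ranking and an address. We write $z=(x,y)$ and $D_j=|y-y_j|/\ell_j$. The box is
$$\Omega=[0,2]^n\times[-3\ell_0,3\ell_0],$$
and $\Delta$ is its diameter.

Let $i(j)\in[n]$ be congruent to $j$ modulo $n$. The *pieces* of the instance are the following affine functions:

- a *wall* $p_\rho(z)=\alpha_\rho+\tau_\rho^{-1}\sum_{i\notin c_\rho}x_i$ for each value $\rho$ of $r$;
- two *guides* $h_j^\pm(z)=\omega_j\big(1-[\pm(y-y_j)+x_{i(j)}]/\ell_j\big)$ for each $0\le j\le J$;
- a *cap* $q_i(z)=10(1-x_i)$ for each $i\in[n]$.

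The *anchor* $a_\varphi$ of a wall $\varphi=p_\rho$ of level $s$ is $z_\rho=(\frac12\mathbf 1_{b_\rho},y_{j_s})$. The other pieces have anchor $0$. With $\mu=\eta\gamma^2/(22\Delta^3)$, define

$$f(z)=\min_{\lambda\ge0,\ \sum\lambda_\varphi=1}\Big\{\sum_\varphi\lambda_\varphi\Big(\varphi(z)-\frac\mu2\|z-a_\varphi\|^2\Big)+\frac\gamma{16}\|\lambda\|^2\Big\}.\tag{3.3}$$

We use the following case of [13, Theorem 1]. For affine $\psi_i$ and $\delta>0$, the minimum of $\sum\lambda_i\psi_i(z)+\delta\|\lambda\|^2/2$ over the simplex is concave and differentiable in $z$. Its gradient is $\sum\lambda_i\nabla\psi_i$ at the minimizing $\lambda$, and is Lipschitz with constant $\sum\|\nabla\psi_i\|^2/\delta$.

This applies to $f+\mu\|z\|^2/2$. Hence $f$ is strongly concave, and its gradient has a Lipschitz constant $L$ depending only on $n$ and $T$. We take $L\ge\eta^{-2}$.

On $\Omega$, walls are at least $-1/2$, guides are at least $-4$, and caps are at least $-10$. The wall of $[n]$ is a constant below $-2\gamma$. The terms $\mu\|z-a_\varphi\|^2/2$ are at most $\gamma/16$. Therefore

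$$|f-\min_\varphi\varphi|\le\gamma/16,\qquad -11\le f<0\quad\text{on }\Omega.\tag{3.4}$$

A piece *leads* at $z\in\Omega$ if its value is within $\gamma/2$ of $\min_\varphi\varphi(z)$. Leading pieces are negative. The optimality conditions in (3.3) show that a piece of positive weight is within $\gamma/8+\gamma/16$ of that minimum. Thus pieces that do not lead at $z$ have weight zero near $z$. We obtain the following comparison principle.

**(3.5)** *If every piece leading at $z$ in either of two instances is a piece of both, with the same anchor, then their functions have the same germ at $z$.*

Indeed, the two minima then coincide at $z$, and so do the sets of leading pieces.

**LEMMA 3.2:** *Let $z=(x,y)\in\Omega$.*

*(a) If $p_\rho$ leads, then $x_i\le\tau_\rho$ for $i\notin c_\rho$, and $x_i>5K\tau_\rho$ for $i\in b_\rho$.*

*(b) If $D_j\ge2$, then $\min_\varphi\varphi(z)\le-\omega_j$, and $D_{j'}\ge2$ for $j'>j$. No guide of index greater than $j$ leads, and no wall of a level $s$ with $j_s\ge j$ leads.*

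*(c) If $h_j^\pm$ leads, then $\pm(y-y_j)>\ell_j/2$. If $q_i$ leads, then $x_i>1$.*

*(d) If $v(\operatorname{supp}x)\le s$, no guide of index greater than $j_s$ leads.*

*Proof:* Part (c) and the first assertion of (a) hold because leading pieces are negative.

To finish (a), let $X=\{i\mid x_i>5K\tau_\rho\}$. Then $X\subset c_\rho$, so $\rho'=r(X)\le\rho$. If $\rho'<\rho$, then $X\subset c_{\rho'}$ gives
$$p_{\rho'}(z)\le\alpha_\rho-\gamma+5Kn\,\tau_\rho/\tau_{\rho'}\le p_\rho(z)-3\gamma/4,$$
which is impossible. So $r(X)=\rho$ and $b_\rho\subset X$.

For $j'>j$ we have $\omega_{j'}/\ell_{j'}\le\omega_j/(\Lambda\ell_j)$. By (3.2),

$$h_{j'}^\pm(z)\ge-\omega_j(D_j+1)/\Lambda.\tag{3.6}$$

If $D_j\ge2$, one of $h_j^\pm$ is at most $-\omega_jD_j/2$. By (3.6) and (3.1), the pieces listed in (b) exceed it by at least $\omega_j/2>\gamma/2$. The assertion on $D_{j'}$ follows from (3.2).

For (d), put $j=j_s$. If $D_j\ge2$, use (b). Otherwise the later guides are at least $-3\omega_j/\Lambda$, while the wall of $\operatorname{supp}x$ is below $-\omega_j/4$. $\square$

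For $G\subset[n]$, let $F_G$ be the open face where $y$ and the $x_i$ with $i\in G$ are free, and the other $x_i$ vanish. The remaining faces are called *outer*.

**LEMMA 3.3:** *The maximizer of $f$ on $\bar F_G$ is $z_{r(G)}$. In particular, $F_G$ contains a stationary point if and only if $G=b_{r(G)}$. At points of outer faces, the germ of $f$ is the same for all instances.*

*Proof:* Let $\rho=r(G)$. By (3.2) and Lemma 3.2(c), (d), no guide or cap leads at $z_\rho$. By (a), a leading wall $p_{\rho'}$ has $b_{\rho'}\subset b_\rho\subset c_{\rho'}$, so $\rho'=\rho$. Hence $g(z_\rho)=\nabla p_\rho$, which vanishes in the free coordinates of $F_G$. Since $z_\rho\in\bar F_G$, it is the unique maximizer there.

If some $x_i=2$, only caps lead. If $|y|=3\ell_0$, only caps and $h_0^\pm$ can lead, by (b). These pieces do not depend on the instance. $\square$

For $2\le t\le T-1$, call $z$ *$t$-shallow* if $D_{j_{t-2}+1}\ge2$. The next lemma says that the inner iteration meets the boundary before it reaches the depth of level $t$.

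**LEMMA 3.4:** *Let $z^0\in F_G$ be $t$-shallow, and suppose that $v(G\setminus\{i\})\ge t$ for some $i\in G$. Then the sequence generated by (I) is finite, and $D_{j_t}\ge2$ at all its terms.*

*Proof:* Consider the steps taken as long as $D_{j_t}\ge2$. By Lemmas 3.2(b) and 3.3, with (3.1) and (3.4), the current value is at least $\gamma$ below the maximum on $\bar F_G$. Concavity gives $\|g_{F_G}\|\ge\gamma/\Delta$. A step with parameter $\sigma_k\le1/L$ therefore gains at least $\sigma_k\gamma^2/(2\Delta^2)$. By (3.4),

$$\textstyle\sum\sigma_k\le22\Delta^2/\gamma^2.\tag{3.7}$$

Each step is a sum of four kinds of contributions.

- A leading wall $p_\rho$ adds one and the same nonnegative amount, its *push*, to all $x_a$ with $a\in G\setminus c_\rho$.
- A leading guide $h_j^\pm$ subtracts the same amount from $\pm y$ and, if $i(j)\in G$, from $x_{i(j)}$.
- A leading cap decreases a coordinate that exceeds $1$.
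- The quadratic terms add a drift. By (3.7), the norms of all the drifts sum to at most $22\mu\Delta^3/\gamma^2=\eta$.

The coefficients of $x$ and $y$ in the pieces are at most $1/\eta$ in absolute value, and $\sigma_k\le\eta^2$. So in one step the first three kinds contribute at most $\eta$ in total absolute value to any coordinate.

A coordinate is pushed only when it is below $1/4$. Consequently, over any run of consecutive steps in which no leading guide has $i(j)=a$, where $a\in G$,

$$\min(x_a^{\rm end},\tfrac12)\ \ge\ \min(x_a^{\rm start},\tfrac12)+(\text{total push on }a)-\eta.\tag{3.8}$$

In particular, that total push is less than $1$.

Choose $j$ with $j_{t-2}+1<j<j_t$ and $i(j)=i$. This is possible because there are $2n-2\ge n$ indices in that range. Initially $D_j>4$, by (3.2).

Suppose that some term has $D_j<3$. Just before the first such term there is a run of steps starting at terms with $3\le D_j\le4$, all on one side of $y_j$. During this run $|y-y_j|$ decreases by at least $\ell_j-2\eta$. By (3.2) and Lemma 3.2(b), (c), the only guide that can lead in the run is one of $h_j^\pm$. It therefore subtracts at least $\ell_j-3\eta$ from $x_i$.

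The leading walls have level less than $t$, so $G\setminus\{i\}\not\subset c_\rho$ for each of them. Thus every push on $i$ is also a push on some $a\in G\setminus\{i\}$. By (3.8), the total push on $i$ is less than $n$. At the end of the run,
$$x_i\le2-\ell_j+n+4\eta<0,$$
a contradiction.

Hence $D_j\ge3$ at all terms, and so $D_{j_t}\ge2$. Finiteness follows from (3.7). $\square$

The sequence may be very long. The next lemma shows that the walls it can detect are all controlled by a short list of sets.

**LEMMA 3.5:** *Under the hypotheses of Lemma 3.4, the instance and the sequence determine a list of at most $(J+2)(n+1)$ subsets of $[n]$ with the following property. Let $(x,y)$ be a term, let $0\le\rho<K$, and let $b,c\subset[n]$ satisfy*
$$x_a>5K\tau_\rho\quad(a\in b),\qquad x_a\le\tau_\rho\quad(a\notin c).$$
*Then some listed set $X$ has $|b\setminus X|\le3$ and $|X|\le|c|+w+3$.*

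*Proof:* Let $Y=|y-y_J|$. By (3.2) and Lemma 3.2(b), (c), a guide of index $j$ can lead only if $Y>\ell_j/6$ and, when $j\ge1$, $Y<3\ell_{j-1}$. It then moves $y$ towards $y_J$. So $Y$ increases by at most $\eta$ over any run of steps.

The *phase* of a term is the number $\pi$ of indices $j$ for which $Y\le\ell_j$ has held at this or an earlier term. Phases are consecutive, and there are at most $J+2$. In phase $\pi$ we have $\ell_\pi<Y\le\ell_{\pi-1}+\eta$, omitting an inequality whose index is out of range. Hence only guides of indices $\pi-1,\pi,\pi+1$ can lead.

List the threshold sets of the first term of each phase. The list includes $G$, the support of the initial term.

Let $x^*$ be the $x$-part of the first term in the phase of $(x,y)$. Let $V$ consist of the at most three coordinates $i(j)$ of the guides just mentioned. Within the phase, (3.8) applies to every $a\in G\setminus V$. Put $\tau=\tau_\rho$, so that $\tau\ge10\eta$, and let
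$$X=\{a\mid x_a^*>2\tau\}.$$
By (3.8), $X\setminus V\subset c$. If $b\subset X\cup V$, this $X$ works.

Otherwise take $a\in b\setminus(X\cup V)$. Its coordinate has risen from at most $2\tau$ to more than $5K\tau$. There are at most $K$ walls, so one wall $p_{\rho'}$ has pushed it by more than $4\tau$ in total. This wall pushes $a$ only while $x_a\le\tau_{\rho'}$. By (3.8), its total push is at most $\tau_{\rho'}+2\eta$, and so $\tau_{\rho'}>3\tau$.

Now let $e\in G\setminus(c\cup V)$. Since $x_e\le\tau$, (3.8) shows that, so far in this phase, the total push on $e$ and all values of this coordinate are at most $\tau+\eta$. The first fact gives $e\in c_{\rho'}$. The second gives $e\notin b_{\rho'}$, by Lemma 3.2(a). So there are at most $w$ such elements $e$, and $|G|\le|c|+w+3$. Since $b\subset G$, the listed set $G$ works. $\square$

*Proof of Theorem 3.2:* Take $T=2^{n+1}$. We use rankings of width zero,
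$$r(G)=2^nv(G)+\textstyle\sum_{i\in G}2^{i-1},$$
and construct the levels and the address while the method runs. Initially all sets are *unmarked*, and unmarked sets have level $T-1$. Address terms not yet chosen are provisionally equal to the last chosen one. We start with $y_j=0$ for $j\le j_0$.

At call number $\nu<2^n$, put $t=2\nu$. Choose the $y_j$ with $j_{t-2}<j\le j_t$ so that the submitted point is $t$-shallow. One of the two extreme choices of $y_{j_{t-2}+1}$ achieves this.

If the call is (I) on $F_G$ or (A) on $\bar F_G$, with $G$ unmarked, mark an inclusion-minimal unmarked set $B\subset G$ and give it level $t$. Levels remain nondecreasing under inclusion. For such a call of (A), return $z_{r(B)}$, which is better than the submitted point. For the other calls of (A), return the maximizer of the face if it is better, and otherwise report that there is no better point. Answer (E) and (I) according to the current instance.

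Later changes affect only walls of level greater than $t$ and guides of index greater than $j_t$. By Lemmas 3.2 and 3.3 and by (3.5), they preserve the germ of $f$ on outer faces, on $\bar F_G$ for marked $G$, and wherever $D_{j_t}\ge2$. If (I) was called on $F_G$ and $G$ is still unmarked, Lemma 3.4 applies with $i\in G\setminus B$. Hence all answers remain valid.

The set $[n]$ can be marked only after all its proper subsets. After fewer than $2^n$ calls it is unmarked, so the maximizer has last coordinate $y_J$. This number has not yet been chosen, and we choose it so that the output is wrong. $\square$

### A random ranking

Against randomized methods, the level of a set will be a binary number whose digits record whether the set contains certain random "locks". A set large enough to contain an unknown lock for a high digit also contains locks for all lower digits. These mask the high digit, so that the method has to count through the levels.

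Let $n$ be large and let $m$ be as in Theorem 3.3. Put
$$T=2^m,\quad w=16m,\quad\kappa=\lceil200m^2\ln n\rceil,\quad d=\frac n{4m},\quad a_H=\frac n4+Hd\quad(0\le H\le m).$$
Then

$$\kappa(w+m)\le n/8,\qquad 2w+3\le d/4.\tag{3.9}$$

Consider the complete binary search tree with leaves $0,\dots,T-1$. Label each inner node by the smallest leaf $p$ of its right subtree, so that the labels are $1,\dots,T-1$. Let $H(p)\in\{1,\dots,m\}$ be the height of node $p$. Make the following choices independently.

- For each node $p$, choose a list $\mathcal L_p$ of $\lceil2n(n/a_{H(p)})^\kappa\rceil$ *locks*. Each lock is the set of values of $\kappa$ independent uniform draws from $[n]$.
- For each leaf $s$, let $W_s$ be the set of values of $w$ such draws.
- Choose each $y_{j+1}-y_j$ uniformly among the integers of $[-\ell_j/4,\ell_j/4]$.

A set $G$ *opens* $p$ if it contains a lock of $\mathcal L_p$. Starting at the root, go right at the nodes that $G$ opens and left at the others. The leaf reached is $v(G)$.

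Say that $G$ *covers* a leaf $s$ if it opens every node where the path to $s$ turns right. Then $v(G)$ is the largest leaf covered by $G$, so $v$ is nondecreasing.

To refine $v$ to a ranking, *inspect* a set $G$ of level $s$ as follows. To *read* an element means to record $1$ if it is in $G$ and $0$ if it is absent.

1. Read the elements outside $W_s$ in increasing order.
2. Visit the nodes on the path to $s$ in order, scanning each list in order. Skip a lock if it contains an element already read as absent. Otherwise read its unread elements in increasing order. If the lock is contained in $G$, pass to the next node.

Pad the record with zeros on the right to obtain an $n$-digit binary number $\operatorname{key}(G)$. Put $r(G)=2^ns+\operatorname{key}(G)$.

**LEMMA 3.6:** *For arbitrary lists of locks, $r$ is a ranking of width $w$. Fix the lists and a set $G$ with $|G|\ge n/4$. Over the choice of $W_{v(G)}$, the probability that $G=b_{r(G)}$ is at most $8^{-m}$.*

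*Proof:* Let $s=v(G)$, and let $\Phi\subset W_s$ be the set of unread elements. The readings determine which nodes on the path are opened. So all sets between $G\setminus\Phi$ and $G\cup\Phi$ have the same level and the same inspection.

Two different inspections at one level read the same elements up to the first differing answer. Their keys therefore differ, and if the sets are nested, the smaller set has the smaller key. This proves the first assertion, with $b_{r(G)}=G\setminus\Phi$.

Let $U$ be the union of the scanned locks that are not skipped, so that $\Phi=W_s\setminus U$. An absent element has been read exactly when it lies outside $W_s$ or in an earlier such lock. Thus $U$ depends on $W_s$ only through $W_s\setminus G$.

Each of these locks either ends the scan of a node or reveals a new absent element of $W_s$. By (3.9),
$$|U|\le\kappa(m+w)\le|G|/2.$$
Condition on which draws for $W_s$ fall outside $G$, and on their values. The other draws are independent and uniform in $G$. The event $G=b_{r(G)}$ requires all of them to lie in $U$. Its probability is therefore at most
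$$\big(1-|G|/(2n)\big)^w\le(7/8)^{16m}\le8^{-m}.\qquad\square$$

The *stage $t$ data* are the lists $\mathcal L_p$ with $p\le t$, the sets $W_s$ with $s\le t$, and the $y_j$ with $j\le j_t$. They determine a *truncated instance*, in which the later lists are empty and $y_j=y_{j_t}$ for $j>j_t$. Its level function $v_t(G)$ is the largest leaf $s\le t$ covered by $G$. In particular, $v_t\le v$.

Let $\mathcal T$ be the event that, for every node $p$, all sets of size at least $a_{H(p)}$ open $p$. One such set fails to open $p$ with probability at most $e^{-2n}$. Therefore

$$\Pr(\text{not }\mathcal T)\le T2^ne^{-2n}.\tag{3.10}$$

For a given $t$ we use three notions.

- A set $B$ is *settled* if $v_t(B)<t$ or $|B|<n/4$.
- A set $X$ is *safe* if, for each node $p>t$ with $|X|\le a_{H(p)}-d/2$, every lock of $\mathcal L_p$ has more than $w+3$ elements outside $X$.
- A set $B$ is *clear* if, for each node $p>t$ on the path to $v_t(B)$, every lock of $\mathcal L_p$ has more than $w$ elements outside $B$.

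**LEMMA 3.7:** *(a) A set determined by the stage $t$ data is unsafe with probability at most $3Tn^{-5m}$.*

*(b) A clear set has the same rank and the same fibre in the full and truncated instances. Its subsets are clear.*

*(c) Assume $\mathcal T$. If $B$ is settled, $X$ is safe, $|B\setminus X|\le3$ and $|X|\le|B|+2w+3$, then $B$ is clear.*

*Proof:* (a) Let $p>t$ and $a=a_{H(p)}$, and suppose that $|X|\le a-d/2$. The list $\mathcal L_p$ is independent of $X$. An offending lock lies in the union of $X$ and one of at most $n^{w+3}$ sets of size $w+3$. This union has size at most $a-d/4$. Since $a\le n/2$, the probability of an offending lock at $p$ is at most
$$3n\Big(\frac na\Big)^\kappa n^{w+3}\Big(\frac{a-d/4}n\Big)^\kappa\le3n^{w+4}e^{-\kappa/(8m)}\le3n^{-5m}.$$
Sum over $p$.

(b) A clear set $B$ opens none of the nodes $p>t$ on its truncated path, so $v(B)=v_t(B)=s$. Every lock at those nodes has an element outside $B\cup W_s$ and is skipped. The two inspections therefore coincide.

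Let $B'\subset B$, and let $p>t$ lie on the path to $v_t(B')$. The leaves of the left subtree of $p$ form an interval that contains $v_t(B')$ and ends at $p-1$. Since $v_t(B')\le v_t(B)\le t$, the node $p$ is also on the path to $v_t(B)$. So $B'$ is clear.

(c) Let $p>t$ lie on the path to $v_t(B)$. We claim that $|B|<a_{H(p)-1}$. This is immediate if $|B|<n/4$. Otherwise $v_t(B)<t$, and both leaves lie in the left subtree of $p$. Their paths split at a node $p'\le t$ of smaller height, which $B$ does not open. The claim follows from $\mathcal T$.

By (3.9), $|X|\le a_{H(p)}-d/2$. Each lock of $\mathcal L_p$ thus has more than $w+3$ elements outside $X$, and more than $w$ outside $B$. $\square$

*Proof of Theorem 3.3:* We first specify the rule for (A) in a full or truncated instance. Given $C$ and $z$, let $s$ be the least level with $\alpha_{2^ns}>f(z)+\gamma$, if there is one.

Suppose that $s$ exists, that $C=\bar F_G$, and that $G$ covers some leaf $s'\ge s$. Take the least such $s'$. At each right turn on the path to $s'$, select the first lock contained in $G$, and let $B$ be the union of these locks. Return $z_{r(B)}$. This answer is valid because $B\subset G$ and $v(B)\ge s$. Note that $|B|\le m\kappa<n/4$.

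In all other cases, return the maximizer on $C$ if it is better than $z$, and otherwise report that there is no better point.

By averaging, it suffices to bound the success probability of a deterministic method on the random instance. Consider a *simulated run*, in which call number $\nu\le T/4$ is answered by the instance truncated at $t=2\nu$. The arguments of this call depend only on the stage $t-2$ data. The call is *bad* if one of the following events occurs.

1. A point is submitted and it is not $t$-shallow. The increment defining $y_{j_{t-2}+1}$ is independent of the stage $t-2$ data, so this has probability at most $8/\Lambda$.

2. One of the following sets, when defined, is unsafe: a threshold set of the submitted $x$; the set $G$ of the face involved; the set $B$ used by the rule for (A); or a set listed by Lemma 3.5 for the truncated instance. These are at most $(J+4)(n+1)$ sets, all determined by the stage $t$ data, so Lemma 3.7(a) applies.

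3. The call is (S) on $F_G$, the set $G$ is not settled, and $G$ is the bottom of its fibre in either instance. Both levels of $G$ are then at least $t$. The sets $W_s$ with $s\ge t$ are independent of $G$ and of the lists. By Lemma 3.6, the probability is at most $2\cdot8^{-m}$.

Assume $\mathcal T$. We show that a call that is not bad has the same answer in the full and truncated instances. Their functions have the same germs in three situations.

*(i) On outer faces.* This is Lemma 3.3.

*(ii) On $\bar F_G$, when $G$ is settled and safe.* By Lemma 3.7, $G$ and its subsets are clear. By Lemma 3.2(a), a wall leading in either instance has $b_\rho\subset G$. It is therefore common to both instances and has level at most $t$, so its anchor is common too. By Lemma 3.2(d), leading guides have index at most $j_t$. Apply (3.5).

*(iii) At a point with $D_{j_t}\ge2$, provided that for every wall $p_\rho$ leading in either instance there is a safe $X$ with $|b_\rho\setminus X|\le3$ and $|X|\le|c_\rho|+w+3$.* By Lemma 3.2(b), leading guides have index at most $j_t$, and leading walls have level less than $t$. So each such $b_\rho$ is settled. Since $|c_\rho|\le|b_\rho|+w$, it is clear by Lemma 3.7(c). Apply (3.5).

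Situation (iii) holds at the submitted point, with $X=\{i\mid x_i>\tau_\rho\}$, because $b_\rho\subset X\subset c_\rho$. This settles (E), and shows that $f(z)$ is the same in both instances for (A). Situations (i) and (ii) settle (S) and (I) on outer faces and on faces $F_G$ with $G$ settled.

Suppose that $G$ is not settled. Then (S) reports no stationary point in both instances, by Lemma 3.3 and the exclusion of event 3.

For (I), note that $G$ covers $t$ and $|G|>m\kappa$. Hence $G\setminus\{i\}$ covers $t$ for some $i\in G$. Apply Lemmas 3.4 and 3.5 to the truncated instance. By Lemma 3.2(a), the hypothesis on $b,c$ in Lemma 3.5 holds for the leading walls of *either* instance. So (iii) holds at every term of the sequence, and the full instance generates the same sequence.

For (A), outer faces are covered by (i). Let $C=\bar F_G$. Since $z$ is $t$-shallow, the level $s$ in the rule exists, is at most $t$, and is the same in both instances.

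- If $G$ covers a leaf in $[s,t]$, both instances select the same set $B$. It is settled and safe, hence clear, so they return the same point.
- Otherwise $v_t(G)<s\le t$, so $G$ is settled and hence clear. Then $v(G)=v_t(G)<s$, and the answers agree by (ii).

Thus, if $\mathcal T$ holds and no call is bad, the real run equals the simulated run.

The output of the simulated run depends only on the stage $T/2$ data. By Lemma 3.3, the correct output is $F_G$ with $G=b_{r([n])}$. This set has level $T-1$ and size at least $n-w\ge n/4$. Since $W_{T-1}$ is independent of the simulated output and of the lists, Lemma 3.6 shows that this output is correct with probability at most $8^{-m}$.

The success probability is therefore at most
$$\varepsilon_N=T2^ne^{-2n}+\frac T4\Big(\frac8\Lambda+3(J+4)(n+1)Tn^{-5m}+2\cdot8^{-m}\Big)+8^{-m}.$$
As $T=2^m$, $J=nT$ and $\Lambda=100nT$, this tends to zero. $\square$

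## 4. FINAL REMARKS

Bounds independent of $f$, $l$ and $u$, of the kind obtained in [6], cannot be made polynomial or quasi-polynomial by a better strategy built on the operations of Section 2. With (E), (I) and (A), randomization lowers the cost from exponential to $\exp(N^{1/3+o(1)})$, and adding (S) does not lower that exponent.

Three restrictions should be kept in mind.

(i) The matching upper bound uses (A) on faces that need not contain the incumbent. With (E), (S) and (I) alone, Theorem 3.3 still holds, but we do not prove that its exponent is sharp.

(ii) The hard functions are not quadratic, and their ratio $L/\mu$ is doubly exponential in a power of $N$. The theorems concern bounds in the dimension alone. They do not conflict with polynomial bounds that involve a condition number or the length of the data.

(iii) Unlimited inner iterations are free only for the constant-step gradient method. Newton or conjugate gradient iterations pay for each evaluation. We also provide no operation returning the maximizer on the affine hull of a face when that point is infeasible. We leave open whether such an operation permits a polynomial bound.
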